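# Semivariance and the Limits of Moment Information in Newsvendor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Natarajan, Sim and Uichanco narrow the gap between a newsvendor's best- and worst-case expected profit by adding semivariance, or moments over a partition, to the mean and variance. We determine how far any such approach can go. We allow $k$ arbitrary expectations, tailored to the true demand distribution but required to serve all order quantities and unit costs. For demand in $[0,B]$ and unit price $p$, the smallest gap that can be guaranteed is exactly $pB/(1+\sqrt2k)^2$, and the smallest regret is exactly $pB/(4(k+1)^2)$. Both limits are attained by linear combinations of semivariances about targets that depend on the distribution. For nonnegative demand with variance $\sigma^2$ and arbitrary mean, the smallest guaranteed gap is asymptotically $\pi p\sigma/k^2$. We also find the sharp constant for each interior triplet of mean, variance and semivariance. For every distribution with a finite mean, the mean and $3k+3$ semivariance increments match the gap of any $k$ statistics to arbitrary precision. Equal-probability partitions, in contrast, lose a factor of order $k$ even for exponential demand. For bounded demand, the limits extend to Conditional Value-at-Risk up to one additional statistic.

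## 1 Introduction

A newsvendor orders $q$ units at unit cost $c$ and sells them at unit price $p$ against a random demand. In the model of Scarf [13], only the mean $\mu$ and variance $\sigma^2$ of demand are known. Many distributions share these two numbers, so the expected profit of an order is known only within a wide interval. Higher power moments need not help. Cristi, Russo and Zhang [1] show that even the whole moment sequence may fail to identify a reasonable order.

Natarajan, Sim and Uichanco [5] add a different statistic, the normalized semivariance
$$s=\frac{\mathrm E(\tilde d-\mu)_+^2-\mathrm E(\mu-\tilde d)_+^2}{\sigma^2}.$$
They solve the resulting model in closed form and measure its benefit by the gap between the best- and worst-case expected profit. Their Appendix A extends the model to the first two moments on each cell of a partition. They ask how the cells should be chosen, and suggest quantiles of the empirical distribution.

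This suggestion lets the statistics depend on the distribution that they summarize. Given that freedom, how small can $k$ statistics make the gap, and is semivariance the right kind of statistic? An example shows that there is room to improve. If $s=0$ and $\sigma/\mu$ is small, the three statistics $(\mu,\sigma,s)$ leave a gap of nearly $p\sigma/2$, as the mean and variance do. We show that three well-chosen statistics always leave at most $p\sigma/4$.

The closest earlier work concerns piecewise linear bounds on the first-order loss function. Rossi et al. [12] use the probability and conditional mean of each cell, and choose cells with equal errors. Takazawa [14] shows that, for continuous demand, $\frac12\sqrt{B/\varepsilon}+1$ such cells give error $\varepsilon$ on an interval of length $B$. The order $k^{-2}$ on a bounded range is therefore known to be attainable. That bound uses about $\sqrt{B/\varepsilon}$ statistics. We reduce the count to $\sqrt{B/(2\varepsilon)}$ for every distribution on $[0,B]$, and prove that no statistics of any form can guarantee more.

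We borrow the idea of equalizing errors from this literature. Our lower bounds use the dimension argument behind Bernstein widths (Pinkus [9]; for convex classes, Novak [6] and Krieg, Novak and Ullrich [3]). The new step is that equalized semivariances produce the same discrete distributions on which the dimension argument is tight. Our contributions are the following.

1. *Exact limits for bounded demand:* For every $k$, we find the smallest gap and the smallest regret that $k$ tailored statistics can guarantee on $[0,B]$.

2. *Sharp constants under variance and semivariance information:* For a given variance, we give nearly matching bounds for every $k\ge2$, with limiting constant $\pi$. For each interior triplet $(\mu,\sigma,s)$, the limiting constant is the value of a concave maximization problem.

3. *Near-optimality for each distribution:* If the mean is finite, the mean and semivariance increments can reproduce the gap of any $k$ statistics, to arbitrary precision, with $3k+4$ statistics in total.

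4. *Choice of partition:* Cells should equalize a product of mass and width. Cells of equal probability give a worse exponent for exponential and Pareto demand.

5. *Risk aversion:* For bounded demand, the Conditional Value-at-Risk criterion changes the limits by at most one statistic, at any risk level.

Throughout, we count the expectations that are reported and not the parameters needed to describe the statistics. Our targets are obtained by a fixed-point argument, and we do not address their estimation from samples.

Section 2 treats the risk-neutral newsvendor and Section 3 the risk-averse one. Appendix A gives two bounds that hold for arbitrary statistics. Appendix B contains the remaining proofs.

## 2 Risk-Neutral Newsvendor with Arbitrary Statistics

We identify a demand distribution $F$ with its distribution function. The expected leftover inventory and the expected profit are
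$$P_F(q)=\mathrm E_F(q-\tilde d)_+=\int_{-\infty}^qF(x)\,dx,\qquad \Pi_F(q)=(p-c)q-pP_F(q).$$
A *statistic* is the expectation of an $F$-integrable real function. Given $g=(g_1,\dots,g_k)$, let $\mathbb F(F,g)$ be the set of distributions $G$ with $\mathrm E_Gg_i=\mathrm E_Fg_i$ for all $i$. Distributions are supported on $[0,B]$ in Sections 2.2 and 3, and on $[0,\infty)$ elsewhere. Define
$$\begin{aligned}
\mathrm{Gap}(F,g)&=\sup_{q\ge0}\ \sup_{G,H\in\mathbb F(F,g)}\big(\Pi_G(q)-\Pi_H(q)\big),\\
\mathrm{Reg}(F,g)&=\sup_{0<c<p}\ \inf_{q\ge0}\ \sup_{G\in\mathbb F(F,g)}\Big(\max_{q'\ge0}\Pi_G(q')-\Pi_G(q)\Big).
\end{aligned}$$
The first is the largest value of the gap studied in [5]. The second is the minimax regret (see Perakis and Roels [8]) at the least favorable unit cost. The supremum over $c$ matters, since one statistic tailored to a known $c$ can identify the critical quantile.

Let $\Gamma_k(F)$ and $R_k(F)$ be the infima of $\mathrm{Gap}(F,g)$ and $\mathrm{Reg}(F,g)$ over all lists of $k$ statistics. The mean and variance count toward $k$ if they are used. Since $g$ may depend on $F$, lower bounds on these quantities cover centered moments, quantile partitions and deterministic adaptive choices of statistics.

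### 2.1 Balanced Semivariance Model

Choose targets $0\le t_0<\dots<t_n$. Cell $j$ is $[t_{j-1},t_j]$, with width $w_j$ and midpoint $z_j$. Its *semivariance increment* is the single statistic
$$A_j=\frac{\mathrm E_F(t_j-\tilde d)_+^2-\mathrm E_F(t_{j-1}-\tilde d)_+^2}{2w_j}=\frac1{w_j}\int_{t_{j-1}}^{t_j}P_F(q)\,dq.$$
Set $r_0=0$, $r_n=1$, and
$$r_j=\frac{A_{j+1}-A_j}{z_{j+1}-z_j}\quad(1\le j<n),\qquad e_j=\frac{(r_j-r_{j-1})w_j}{2}\quad(1\le j\le n).$$
Let $U$ be the piecewise linear function through the points $(z_j,A_j)$, with slope $r_0$ to the left of $z_1$ and slope $1$ to the right of $z_n$. Let $\ell$ be affine on each cell and equal to $U$ at the targets and outside $[t_0,t_n]$.

**Proposition 2.1.** *We have $r_0\le r_1\le\dots\le r_n$ and $0\le A_1/z_1\le r_1$. Let $P$ be a convex function on $\mathbb R$ with slopes in $[0,1]$ and cell averages $A_1,\dots,A_n$. Then $P\le U\le\ell$. On cell $j$, the function $\ell-P$ has average $e_j/2$ and is at most $e_j$.*

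*If $P(0)=0$, these conclusions also hold on $[0,\infty)$ when $r_0$ is replaced by $A_1/z_1$ in the definitions of $U$, $\ell$ and $e_1$.*

*Proof.* See Appendix B.

A *step* of mass $M>0$ on $[a,b]$, where $a<b$, is the measure $\frac M2(\delta_a+\delta_b)$. Its *level* is $M(b-a)/2$. A *ladder* is a probability distribution that is a sum of steps on adjacent intervals. When $F$ has a finite mean $\mu$, define the two tail errors
$$e_0=A_1,\qquad e_{n+1}=A_n-z_n+\mu.$$

**Proposition 2.2.** *Let $F$ have a finite mean $\mu$, and let $n\ge1$.*

*(i) For any targets, the $n+1$ statistics $\mu,A_1,\dots,A_n$ have gap at most $p\max_{0\le j\le n+1}e_j$.*

*(ii) Either $\max_je_j$ can be made arbitrarily small, or there are* balanced *targets, for which $e_0=\dots=e_{n+1}=\varepsilon>0$.*

*(iii) For balanced targets, let $Z$ be the ladder with a step of mass $r_j-r_{j-1}$ on cell $j$. Its steps all have level $\varepsilon$, its mean is $\mu$, and*
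$$P_Z=\ell-\varepsilon\le P_F\le P_Z+\varepsilon.$$

*Proof.* See Appendix B.

The model gives a simple ordering rule: order the midpoint $z_j$ of a cell with $r_{j-1}\le1-c/p\le r_j$. This order maximizes $(p-c)q-pU(q)$. The proof of part (i) shows that $U-\max_je_j\le P_G\le U$ for every consistent $G$, so the order loses at most $p\max_je_j$.

### 2.2 Bounded Support Model

**Theorem 2.1.** *Suppose demand lies in $[0,B]$. For every $k\ge1$,*
$$\max_F\Gamma_k(F)=\frac{pB}{(1+\sqrt2\,k)^2},\qquad \max_FR_k(F)=\frac{pB}{4(k+1)^2}.$$
*For every $F$, the first bound is met by $A_1,\dots,A_k$ for suitable targets with $n=k$. The second is met by $r_1,\dots,r_k$ for suitable targets with $n=k+1$. Both maxima are attained by distributions with $k+2$ support points.*

*Proof.* See Appendix B.

For smooth demand there is an explicit approximate choice of targets. Suppose $F$ has a continuous positive density $f$ on $[0,B]$. Take $t_0=0$ and $t_n=B$, and give every cell the same integral of $\sqrt f$. Formula (B.1) below gives $r_j=F(t_j)+o(1/n)$ uniformly in $j$. Hence
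$$e_j=\tfrac12f(z_j)w_j^2+o(n^{-2})=\frac{1+o(1)}{2n^2}\Big(\int_0^B\sqrt f\Big)^2,\qquad 1\le j\le n.$$
This is the square-root spacing familiar from polygonal approximation (McClure and Vitale [4]).

### 2.3 Mean-Variance (MV) Model

Let $\mathcal V(\sigma)$ be the set of nonnegative distributions with variance $\sigma^2>0$ and any mean.

**Theorem 2.2.** *For every $k\ge2$,*
$$\frac{p\sigma}{k+2}\tan\frac{\pi}{k+3}\ \le\ 2\sup_{F\in\mathcal V(\sigma)}R_k(F)\ \le\ \sup_{F\in\mathcal V(\sigma)}\Gamma_k(F)\ \le\ \frac{p\sigma}{k+1}\tan\frac{\pi}{k+1}.$$
*For every $F\in\mathcal V(\sigma)$, the upper bound is met by the mean and $k-1$ semivariance increments. In particular, the smallest guaranteed gap and regret are asymptotic to $\pi p\sigma/k^2$ and $\pi p\sigma/(2k^2)$.*

*Proof.* See Appendix B.

For $k=3$ the upper bound is $p\sigma/4$. To compare this with the statistics $(\mu,\sigma,s)$, let $\sigma\le\mu$. Consider the distribution with equal masses at $\mu\pm\sigma$, and the distribution with mass $\sigma^2/(2\mu^2)$ at each of $0$ and $2\mu$ and the rest at $\mu$. Both have the triplet $(\mu,\sigma,0)$. Their profits at $q=\mu$ differ by $\frac{p\sigma}2(1-\sigma/\mu)$.

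### 2.4 Mean-Variance-Semivariance (MVS) Model

The examples behind Theorem 2.2 have a mean that grows with $k$. The next result shows that the $k^{-2}$ barrier remains when all three parameters of [5] are fixed. Let $\mathcal V(\mu,\sigma,s)$ be the set of nonnegative distributions with these parameters. Put
$$J(F)=\int_0^\infty\sqrt{f(x)}\,dx,$$
where $f$ is the density of the absolutely continuous part of $F$.

**Theorem 2.3.** *(i) If $F$ has a finite positive variance, then $\limsup_kk^2\Gamma_k(F)\le\frac p2J(F)^2$.*

*(ii) Suppose $\mu,\sigma>0$ and the triplet is interior, that is, $\frac{\sigma^2-\mu^2}{\sigma^2+\mu^2}<s<1$. Then*
$$\lim_{k\to\infty}k^2\sup_{F\in\mathcal V(\mu,\sigma,s)}\Gamma_k(F)=\frac p2\sup_{F\in\mathcal V(\mu,\sigma,s)}J(F)^2\in(0,\pi p\sigma].$$
*In both parts, the mean and $k-1$ semivariance increments achieve the asymptotic upper bound.*

*Proof.* See Appendix B.

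The functional $J$ is concave and the moment constraints are linear, so the constant comes from a concave maximization problem.

### 2.5 Comparing Balanced Targets with Other Statistics

So far, optimality has referred to the hardest distribution in a class. The next theorem compares statistics on each individual distribution, for each finite $k$.

**Theorem 2.4.** *Let $F$ have a finite mean and let $k\ge1$. The infimum, over the targets, of the gap left by the mean and $3k+3$ semivariance increments is at most $\Gamma_k(F)$.*

*Proof.* See Appendix B.

The equal-probability partitions suggested in [5] have no such property. This holds even if the cell probabilities are supplied along with the cell moments.

**Proposition 2.3.** *Partition $[0,\infty)$ into $m\ge2$ left-closed intervals of probability $1/m$. Report the probability and the first two moments on each interval.*

*(i) For exponential demand with mean $\mu$, the gap is at least $p\mu e^{-2}/m$.*

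*(ii) For Pareto demand with $\Pr(\tilde d>x)=x^{-\gamma}$ on $[1,\infty)$ and $\gamma>2$, the gap is at least $C_\gamma\,p\,m^{-1+1/\gamma}$, where $C_\gamma>0$.*

*Proof.* See Appendix B.

For exponential demand, Theorem 2.3(i) gives a gap of at most $(2+o(1))p\mu/k^2$, which is smaller by a factor of order $k$. For Pareto demand the factor is at least of order $k^{1+1/\gamma}$.

## 3 Risk-Averse Newsvendor with Arbitrary Statistics

Fix $\alpha\in(0,1)$. As in [5], the risk-averse newsvendor uses Conditional Value-at-Risk (Rockafellar and Uryasev [10, 11]). Up to sign and a constant benchmark, the objective $\Pi_G^\alpha(q)$ is the average profit over the worst fraction $1-\alpha$ of outcomes. Profit is nondecreasing in demand, so
$$\Pi_G^\alpha=\Pi_{G_\alpha},\qquad G_\alpha=\min\{G/(1-\alpha),1\}.$$
Define $\Gamma_k^\alpha$ and $R_k^\alpha$ as in Section 2, with $\Pi^\alpha$ in place of $\Pi$. The statistics are still expectations under the full demand distribution.

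**Theorem 3.1.** *Suppose demand lies in $[0,B]$. For every $\alpha\in(0,1)$ and $k\ge2$,*
$$\frac{pB}{(1+\sqrt2\,k)^2}\le\sup_F\Gamma_k^\alpha(F)\le\frac{pB}{(1+\sqrt2\,(k-1))^2},\qquad \frac{pB}{4(k+1)^2}\le\sup_FR_k^\alpha(F)\le\frac{pB}{4k^2}.$$

*Proof.* See Appendix B.

The statistics depend on $\alpha$, but the limits contain no factor $1/(1-\alpha)$.

## 4 Conclusion

When statistics may be tailored to demand, combinations of semivariances give the best possible guarantees on gap and regret. This is exact for bounded demand and asymptotically exact for a given variance. The placement of the targets is essential, since equal-probability cells can have a worse exponent. We have not determined the exact finite-$k$ value in Theorem 2.2 or the best replacement for the factor $3$ in Theorem 2.4.

## Appendix A General Statistics

**Proposition A.1.** *(i) Let $0\le a_0\le b_0\le a_1\le\dots\le a_k\le b_k\le\infty$. For $0\le i\le k$, let $\nu_i$ be a signed measure of total mass zero on $[a_i,b_i]$, with finite $D_i=\int x\,d\nu_i\ge0$. If $\sum_i|\nu_i|\le F$ as measures, then*
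$$\Gamma_k(F)\ge p\min\{2D_0,D_1,\dots,D_k\}.$$
*In particular, this holds if $F$ dominates a sum of $k+1$ steps on successive nonoverlapping intervals, with levels $D_0,\dots,D_k$.*

*(ii) If $F$ is a ladder with $k+1$ steps of level $\varepsilon$, then $R_k(F)\ge p\varepsilon/2$.*

*Proof.* Fix $k$ statistics. Since there are $k+1$ measures, some nontrivial combination $\nu=\sum_i\theta_i\nu_i$ integrates all of $g_1,\dots,g_k$ to zero. Normalize so that $|\theta_i|\le1$ for all $i$ and $\theta_j=1$ for some $j$. Then $F+\nu$ and $F-\nu$ belong to $\mathbb F(F,g)$. Their profits differ by $2p\,y(q)$, where $y(q)=\int\min\{x,q\}\,d\nu$.

The function $\min\{x,b_j\}-\min\{x,a_j\}$ equals $x-a_j$ on $[a_j,b_j]$ and is constant on each of the other intervals. Thus $y(b_j)-y(a_j)=D_j$, where $y(\infty)$ is read as a limit. It follows that $\sup|y|\ge D_j/2$. If $j=0$, then $y(a_0)=0$ and so $\sup|y|\ge D_0$. This proves the inequality in (i). For a step of mass $M_i$, take $\nu_i=\frac{M_i}2(\delta_{b_i}-\delta_{a_i})$.

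For (ii), use the same $\nu$. On $(a_j,b_j)$ the distribution function of $F$ is a constant $\beta\in(0,1)$, and those of $F\pm\nu$ are $\beta\mp M_j/2$. Choose $c=p(1-\beta)$. The two concave profit functions then have slopes $\pm pM_j/2$ on this interval. An order at or below its midpoint loses at least $pM_j(b_j-a_j)/4=p\varepsilon/2$ under $F+\nu$. An order above the midpoint loses at least as much under $F-\nu$. □

**Proposition A.2.** *Suppose that $\sup_q(\Pi_G-\Pi_H)-\inf_q(\Pi_G-\Pi_H)\le2\Delta$ for all $G,H\in\mathbb F(F,g)$. Then $\mathrm{Reg}(F,g)\le\Delta/2$. In particular, $\mathrm{Reg}(F,g)\le\frac12\mathrm{Gap}(F,g)$.*

*Proof.* Fix $c$. The orders with regret at most $\Delta/2$ under $G$ form a nonempty compact interval. It suffices to show that any two of these intervals meet.

Suppose the intervals of $G$ and $H$ are strictly separated by a point $x$, with maximizers $a<x<b$ respectively. Concavity gives
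$$\Pi_G(a)-\Pi_G(b)>\frac\Delta2\,\frac{b-a}{x-a},\qquad \Pi_H(b)-\Pi_H(a)>\frac\Delta2\,\frac{b-a}{b-x}.$$
The right sides sum to at least $2\Delta$, which contradicts the hypothesis. □

## Appendix B

### B.1 Proof of Proposition 2.1

Since $P_F'=F$ almost everywhere, $A_{j+1}-A_j$ is the integral of $F$ against the tent function with base $[t_{j-1},t_{j+1}]$ and height one at $t_j$. This tent has area $z_{j+1}-z_j$. After normalization it is the density of $\xi_1t_{j-1}+\xi_2t_j+\xi_3t_{j+1}$, where $\xi$ is uniform on the probability simplex. Hence
$$r_j=\mathrm E_\xi\,F(\xi_1t_{j-1}+\xi_2t_j+\xi_3t_{j+1}),\qquad1\le j<n.\tag{B.1}$$
The $r_j$ therefore lie in $[0,1]$ and are nondecreasing. So $U$ is convex and $U\le\ell$.

The ratio $P_F(q)/q$ is nondecreasing on $(0,\infty)$ with values in $[0,1]$, and $A_j/z_j$ is a weighted average of it over cell $j$. Thus $0\le A_1/z_1\le1$. If $n\ge2$, then also $A_1/z_1\le A_2/z_2$, which is equivalent to $A_1/z_1\le r_1$.

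Jensen's inequality gives $P(z_j)\le A_j$. Convexity then gives $P\le U$ on $[z_1,z_n]$, and the slope bounds extend this to $\mathbb R$. If $P(0)=0$ and $r_0=A_1/z_1$, use convexity on $[0,z_1]$ instead.

In either case, the values of $\ell$ at the ends of cell $j$ are $A_j-r_{j-1}w_j/2$ and $A_j+r_jw_j/2$. So $\ell-P$ has average $e_j/2$ on the cell. It is concave and nonnegative there. The maximum of such a function is at most twice its average, because the region under its graph contains a triangle with the same base and height. □

### B.2 Proof of Proposition 2.2

**(i)** Let $G$ have the same statistics as $F$. Proposition 2.1 applies to $P_G$ and gives $\ell-e_j\le P_G\le U\le\ell$ on cell $j$. In the two tails,
$$0\le P_G(q)\le U(q)=e_0\quad(q\le t_0),\qquad q-\mu\le P_G(q)\le U(q)=q-\mu+e_{n+1}\quad(q\ge t_n).$$

**(ii)** The Knaster–Kuratowski–Mazurkiewicz lemma [2] concerns closed sets $C_i$ indexed by the vertices of a simplex. It states that they have a common point if every face is covered by the sets of its own vertices. Taking $C_i$ to be the set where the $i$th function is largest gives the following.

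> *Equalization.* Let continuous functions $e_i$ be given on a simplex with coordinates $w_i\ge0$ of fixed positive sum. If at every point $\max_ie_i$ is attained at some index with $w_i>0$, then all the $e_i$ are equal at some point.

Allow coinciding targets $0\le t_0\le\dots\le t_n\le T$, and put $w_0=t_0$ and $w_{n+1}=T-t_n$. Extend $A_j$ continuously by $A_j=\int_0^1P_F(t_{j-1}+uw_j)\,du$. For $1\le j\le n$, the slopes $r_{j-1}$ and $r_j$ are defined and continuous wherever $w_j>0$, and $0\le e_j\le w_j/2$ there. Setting $e_j=0$ when $w_j=0$ therefore makes $e_j$ continuous. The tail errors are continuous too.

Suppose that the infimum $\eta$ of $\max_je_j$ over all strictly increasing targets is positive. By continuity, $\max_je_j\ge\eta$ on the whole simplex. Choose $T$ so large that
$$\frac1T\int_0^T\mathrm E_F(\tilde d-q)_+\,dq<\eta.$$
We check the hypothesis of equalization.

- If $w_j=0$ with $1\le j\le n$, then $e_j=0$ is not maximal.
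- The error $e_{n+1}$ is the average over cell $n$ of the nonincreasing function $\mathrm E_F(\tilde d-q)_+$. If $w_{n+1}=0$, it is therefore less than $\eta$ and is not maximal.
- If $w_0=0$, then $e_0\le e_1$. For $w_1>0$ this is the inequality $A_1\le r_1z_1=r_1w_1/2$, and for $w_1=0$ both sides vanish. So if $e_0$ is maximal, then $e_1$ is maximal as well and $w_1>0$.

All the errors thus equal some $\varepsilon\ge\eta$ at some point. Since $\varepsilon>0$, the widths $w_1,\dots,w_n$ are positive there.

**(iii)** The function $\ell-\varepsilon$ vanishes to the left of $t_0$, has slope $(r_{j-1}+r_j)/2$ on cell $j$, and equals $q-\mu$ to the right of $t_n$. These slopes are the values of the distribution function of $Z$. Hence $P_Z=\ell-\varepsilon$, and $Z$ has mean $\mu$. Step $j$ has level $e_j=\varepsilon$. The bounds on $P_F$ follow from the proof of (i). □

### B.3 Proof of Theorem 2.1

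**Upper bound on the gap.** Take $n=k$ and $t_k=B$, and use the version of Proposition 2.1 with $r_0=A_1/z_1$. Put $w_0=t_0$ and $e_0'=r_0w_0$. A consistent $G$ satisfies $0\le P_G\le e_0'$ on $[0,t_0]$, and profit differences are constant for $q\ge B$. So the gap of $A_1,\dots,A_k$ is at most $p\max\{e_0',e_1,\dots,e_k\}$.

As in B.2, these errors extend continuously to the simplex $w_0+\dots+w_k=B$. They are nonnegative, and each vanishes when its own width does. By equalization they share a value $\varepsilon$ at some point. If $\varepsilon=0$, nearby distinct targets give an arbitrarily small gap. Otherwise all widths are positive, and the Cauchy–Schwarz inequality gives
$$(1+\sqrt2\,k)\sqrt\varepsilon=\sqrt{r_0w_0}+\sum_{j=1}^k\sqrt{(r_j-r_{j-1})w_j}\le\sqrt B.$$

**Lower bound on the gap.** Let $h=1/(1+\sqrt2\,k)$. Take the ladder on $[0,B]$ whose first step has mass $h$ and width $Bh$, and whose other $k$ steps have mass $\sqrt2h$ and width $\sqrt2Bh$. Then $2D_0=D_1=\dots=D_k=Bh^2$, and Proposition A.1(i) applies.

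**Upper bound on the regret.** Take $n=k+1$, $t_0=0$, $t_n=B$ and $r_0=0$. Equalize $e_1,\dots,e_n$. A positive common value $\varepsilon$ satisfies $n\sqrt{2\varepsilon}\le\sqrt B$, and a zero value is handled by perturbation as before. We obtain distinct targets with
$$\bar e:=\max_{1\le j\le n}e_j\le\frac{B}{2(k+1)^2}.$$
Report the $k$ statistics $r_1,\dots,r_k$. For a consistent $G$, the cell averages of $P_G$ are $A_j+\kappa_G$ for a single constant $\kappa_G$. Proposition 2.1, applied to $P_G-\kappa_G$, gives $\ell-\bar e\le P_G-\kappa_G\le\ell$ on $[0,B]$. Proposition A.2 now applies with $\Delta=p\bar e$.

**Lower bound on the regret.** Apply Proposition A.1(ii) to the ladder on $[0,B]$ with $k+1$ steps, each of mass $1/(k+1)$ and width $B/(k+1)$. □

### B.4 Proof of Theorem 2.2

Consider a ladder on the real line with atoms $x_0<\dots<x_n$ and common level $\varepsilon$. Put $\varphi_j=\arctan x_j-\arctan x_{j-1}$, so that $\cot\varphi_j=(1+x_{j-1}x_j)/(x_j-x_{j-1})$. Step $j$ puts mass $\varepsilon/(x_j-x_{j-1})$ at each of its ends. Therefore
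$$\mathrm E(1+\tilde x^2)=\varepsilon\sum_{j=1}^n\frac{2+x_{j-1}^2+x_j^2}{x_j-x_{j-1}}=\varepsilon\Big(2\sum_{j=1}^n\cot\varphi_j+x_n-x_0\Big).\tag{B.2}$$

**Upper bound.** Take $n=k-1$. By Proposition 2.2 it suffices to bound the level $\varepsilon$ of balanced targets. Translate and rescale so that $\mu=0$ and $\sigma=1$, and call the resulting targets $x_j$. The function $P_F-P_Z$ is nonnegative and has average $\varepsilon/2$ on each cell. Since $F$ and $Z$ have the same mean,
$$1-\mathrm{var}(Z)=2\int(P_F-P_Z)\ge\varepsilon(x_n-x_0).$$
Put $\varphi_0=\frac\pi2+\arctan x_0$ and $\varphi_{n+1}=\frac\pi2-\arctan x_n$. Their cotangents are $-x_0$ and $x_n$. Combining the last inequality with (B.2) gives
$$\frac1\varepsilon\ge\sum_{j=1}^n\cot\varphi_j+x_n-x_0=\sum_{j=0}^{n+1}\cot\varphi_j.$$

These $k+1\ge3$ angles are positive and sum to $\pi$. If one exceeds $\pi/2$, replace it and any other angle by their average. This does not increase the sum, because $\cot a+\cot b\ge2\cot\frac{a+b}2$ for positive $a,b$ with $a+b<\pi$. All angles now lie in $(0,\pi/2]$, where the cotangent is convex. Jensen's inequality gives $1/\varepsilon\ge(k+1)\cot\frac\pi{k+1}$.

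**Lower bound.** Let $\varphi=\pi/(k+3)$ and $x_j=\tan(-\frac\pi2+(j+1)\varphi)$ for $0\le j\le k+1$. Form the ladder on these points with step masses inversely proportional to the widths. Its $k+1$ steps have a common level $\varepsilon$, and its mean is zero by symmetry. If its variance is $v$, then (B.2) reads $1+v=2\varepsilon(k+2)\cot\varphi$. Hence
$$\frac\varepsilon{\sqrt v}=\frac{1+v}{2\sqrt v}\cdot\frac{\tan\varphi}{k+2}\ge\frac{\tan\varphi}{k+2}.$$
Rescale the ladder to variance $\sigma^2$, translate it into $[0,\infty)$, and apply Proposition A.1(ii). The middle inequality of the theorem is Proposition A.2. □

### B.5 Proof of Theorem 2.3

We begin with two facts. First, divide $[0,T)$ into $N$ equal half-open intervals $I$, and write $F(I)$ for the mass of $I$. Then
$$\sum_I\sqrt{|I|\,F(I)}\ \longrightarrow\ \int_0^T\sqrt f\qquad(N\to\infty),\tag{B.3}$$
and the same holds with the closures $\bar I$ in place of $I$. Indeed, the step functions $\sqrt{F(I)/|I|}$ converge to $\sqrt f$ almost everywhere by Lebesgue's differentiation theorem. They are bounded in $L^2[0,T]$, so they converge in $L^1$.

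Second, put $m_1=(1+s)\sigma^2/2$, $m_2=(1-s)\sigma^2/2$, $\mathbf m=(0,m_1,m_2)$ and
$$\psi(x)=\big(x-\mu,\ (x-\mu)_+^2,\ (\mu-x)_+^2\big).$$
Let $\mathcal M$ be the convex set of all vectors $\mathrm E_G\psi$, with $G$ nonnegative and of finite variance. For $u,v>0$, the distribution with mass $u/(u+v)$ at $\mu-\sqrt{v(1+v/u)}$ and the rest at $\mu+\sqrt{u(1+u/v)}$ shows that
$$v(1+v/u)\le\mu^2\quad\Longrightarrow\quad(0,u,v)\in\mathcal M.\tag{B.4}$$
This is the construction of [5, Proposition 2.1]. The hypothesis on $s$ says that the inequality in (B.4) is strict at $(m_1,m_2)$. The set $\mathcal M$ also contains $\psi(0)$ and $\psi(2\mu)$, whose first coordinates have opposite signs. So $\mathbf m$ is an interior point of $\mathcal M$.

In particular, a small multiple of a uniform distribution can be completed to a member of $\mathcal V(\mu,\sigma,s)$. Thus $\Lambda:=\sup_{\mathcal V(\mu,\sigma,s)}J^2$ is positive.

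**Upper bounds.** Let $F_k=F$ for part (i), and let $F_k$ be any sequence in $\mathcal V(\mu,\sigma,s)$ for part (ii). By Proposition 2.2, we need only consider those $k$ for which $F_k$ has balanced targets with $k-1$ cells. Let $\varepsilon_k$ and $Z_k$ be the level and the ladder. By B.4, $\varepsilon_k=O(k^{-2})$. Pass to a subsequence along which $k^2\varepsilon_k$ tends to its upper limit and $F_k$ converges weakly to some $F_\infty$.

Obtain $H_k$ from $Z_k$ by spreading each step uniformly over its cell. Then
$$J(H_k)=\sum_j\sqrt{(r_j-r_{j-1})w_j}=(k-1)\sqrt{2\varepsilon_k}.$$
We have $P_{Z_k}-\varepsilon_k/4\le P_{H_k}\le P_{Z_k}$, and the second moment of $H_k$ is at most $\mu^2+\sigma^2$. Consequently $P_{H_k}\to P_{F_\infty}$ pointwise. Derivatives of convex functions converge wherever the limit is differentiable, so $H_k\to F_\infty$ weakly. By Cauchy–Schwarz,
$$J(H_k)\le\sum_I\sqrt{|I|\,H_k(\bar I)}+\sqrt{(\mu^2+\sigma^2)/T}.$$
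Let $k\to\infty$, using $\limsup H_k(\bar I)\le F_\infty(\bar I)$. Then let $N\to\infty$ using (B.3), and finally let $T\to\infty$. This gives $\limsup k^2\varepsilon_k\le J(F_\infty)^2/2$ and proves (i).

For (ii), uniform integrability and Fatou's lemma give $\mathrm E_{F_\infty}\psi=(0,m_1',m_2)$ with $m_1'\le m_1$. For $\eta\in(0,1)$, put $u=(m_1-(1-\eta)m_1')/\eta\ge m_1$. By (B.4), some $G$ has $\mathrm E_G\psi=(0,u,m_2)$. The mixture $(1-\eta)F_\infty+\eta G$ lies in $\mathcal V(\mu,\sigma,s)$, so $(1-\eta)J(F_\infty)^2\le\Lambda$. Letting $\eta\to0$ gives the upper bound $p\Lambda/2$.

**Lower bound.** Fix $F\in\mathcal V(\mu,\sigma,s)$ with $J(F)>0$, and fix $0<\eta<\min\{1,J(F)\}$. Choose $T$, and then $N$, so large that two conditions hold.

- The sum $S=\sum_I\sqrt{|I|F(I)}$ is at least $J(F)-\eta$.
- Every $F'$ obtained from $F$ by moving the mass of each $I$ within $\bar I$ satisfies $\mathbf m+\frac{1-\eta}\eta(\mathbf m-\mathrm E_{F'}\psi)\in\mathcal M$.

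The first is possible by (B.3). The second is possible because $\psi$ is uniformly continuous on $[0,T]$ and $\mathbf m$ is an interior point.

Given $k$, put $n_I=\lfloor(k+1+N)\sqrt{|I|F(I)}/S\rfloor$, so that $\sum_In_I\ge k+1$. Whenever $n_I\ge1$, replace the mass of $F$ on $I$ by $n_I$ adjacent steps of equal mass and width that fill $\bar I$. Call the result $F'$. By the second condition, there is a $G$ with $F''=(1-\eta)F'+\eta G\in\mathcal V(\mu,\sigma,s)$. The distribution $F''$ dominates a sum of at least $k+1$ nonoverlapping steps, with levels
$$\frac{(1-\eta)|I|F(I)}{2n_I^2}\ge\frac{(1-\eta)S^2}{2(k+1+N)^2}.$$
By Proposition A.1(i), the lower limit in (ii) is at least $\frac p2(1-\eta)(J(F)-\eta)^2$. Let $\eta\to0$ and take the supremum over $F$. Finally, the limit is at most $\pi p\sigma$ by Theorem 2.2. □

### B.6 Proof of Theorem 2.4

Take $n=3k+3$. By Proposition 2.2, it suffices to show that balanced targets of level $\varepsilon$ satisfy $p\varepsilon\le\Gamma_k(F)$. For $u\in[0,1]$ we use the standard conjugacy (see Ogryczak and Ruszczyński [7])
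$$K_F(u):=\int_0^uF^{-1}(v)\,dv=\sup_{q\in\mathbb R}\{uq-P_F(q)\}.$$
Proposition 2.2(iii) gives $K_Z-\varepsilon\le K_F\le K_Z$.

For $0\le i\le k$, put $u=r_{3i}$, $u'=r_{3i+3}$ and $\bar u=(u+u')/2$. Let $\nu_i$ be the image under $F^{-1}$ of Lebesgue measure on $(\bar u,u')$, minus the image of Lebesgue measure on $(u,\bar u)$. These measures have mass zero, lie on successive intervals, and satisfy $\sum_i|\nu_i|\le F$. Moreover,
$$\begin{aligned}
D_i&=K_F(u)+K_F(u')-2K_F(\bar u)\\
&\ge K_Z(u)+K_Z(u')-2K_Z(\bar u)-2\varepsilon\\
&=\int_0^\infty\big(\min\{Z(x)-u,\ u'-Z(x)\}\big)_+\,dx-2\varepsilon.
\end{aligned}$$
The last line follows from $Z^{-1}(v)=\int_0^\infty\mathbf 1\{Z(x)<v\}\,dx$.

Inside each of the cells $j=3i+1,3i+2,3i+3$, we have $Z(x)=(r_{j-1}+r_j)/2$. The integrand is therefore at least $(r_j-r_{j-1})/2$ there, and each of these cells contributes at least $\varepsilon$. So $D_i\ge\varepsilon$ for every $i$, and Proposition A.1(i) completes the proof. □

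### B.7 Proof of Proposition 2.3

Let the last cell be $[t,\infty)$, and let $X$ have the conditional distribution of $\tilde d-t$ on that cell. Put $b=\mathrm EX^2/\mathrm EX$. Replace $X$ by a variable that equals $b$ with probability $(\mathrm EX)^2/\mathrm EX^2$ and is zero otherwise. All reported statistics are unchanged. The expected profit at $q=t+b$ increases by $\frac pm\mathrm E(X-b)_+$.

For exponential demand, $X$ is exponential with mean $\mu$. Then $b=2\mu$ and $\mathrm E(X-b)_+=\mu e^{-2}$. For Pareto demand, $t=m^{1/\gamma}$ and $X$ is distributed as $t(\tilde d-1)$. Then $\mathrm E(X-b)_+=C_\gamma t$, and $C_\gamma>0$ because the support is unbounded. □

### B.8 Proof of Theorem 3.1

**Lower bounds.** Let $Z$ be the relevant extremal ladder from B.3, and put $F=(1-\alpha)Z+\alpha\delta_B$. Fix any $k$ statistics $g$. For each $G\in\mathbb F(Z,g)$, the distribution $G'=(1-\alpha)G+\alpha\delta_B$ lies in $\mathbb F(F,g)$ and has $G'_\alpha=G$. Hence $\Gamma_k^\alpha(F)\ge\Gamma_k(Z)$ and $R_k^\alpha(F)\ge R_k(Z)$.

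**Upper bounds.** Given $F$, let $v=F^{-1}(1-\alpha)$. Choose $\lambda\in[0,1]$ so that $h(x)=\mathbf 1\{x<v\}+\lambda\mathbf 1\{x=v\}$ has $\mathrm E_Fh=1-\alpha$. Let $g_1,\dots,g_{k-1}$ be the statistics that Theorem 2.1 provides for $F_\alpha$. Report the expectations of $h$ and of the functions $g_i(\min\{x,v\})$.

Every consistent $G$ has $G(v-)\le1-\alpha\le G(v)$. Under $G$, the variable $\min\{\tilde d,v\}$ therefore has distribution $(1-\alpha)G_\alpha+\alpha\delta_v$. The same is true for $F$, so $\mathrm E_{G_\alpha}g_i=\mathrm E_{F_\alpha}g_i$ for all $i$. Thus $G_\alpha\in\mathbb F(F_\alpha,g)$, and Theorem 2.1 with $k-1$ statistics gives both upper bounds. □
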